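\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\sD}{\sqrt{\Delta}}
\newcommand{\one}{\mathbf{1}}

\title{Estimation of the CKLS elasticity under an unknown equivalent change of measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately the elasticity $k\in(\frac12,1)$ of the CKLS diffusion can be estimated from $n$ observations at spacing $\Delta\to0$, when the horizon $T=n\Delta$ grows and the accuracy has to survive an unknown Girsanov change of measure. On a fixed horizon such a change costs nothing. On a growing horizon we show that it rules out the rate $\sqrt n$, however slowly $T$ grows. For Girsanov kernels bounded by $K$, the optimal error is asymptotically
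\[
K\min\{2k-1,\,2-2k\}\,\frac{\sD}{\sqrt{2\log T}\,\log\log T}.
\]
It is attained by a closed-form estimator that uses neither $K$ nor the drift parameters. Conversely, for almost every $k$, any sequence of estimators is held to this bound by a single kernel that does not depend on $n$. For kernels with mean square at most $K^2$, the optimal error is $h\sD$, where $h$ is determined by a ground state energy of the CKLS generator with potential $h^2\log^2x$. Finally, some estimator keeps the rate $\sqrt T$ under all changes of measure if and only if $n\Delta^2$ is bounded.
\end{abstract}

\section{Introduction}
In the short-rate model of Chan, Karolyi, Longstaff and Sanders \cite{CKLS}, volatility is a power of the level of the rate. The exponent is called the elasticity.

\begin{definition}
Let $\lambda$ be the coordinate process on $C([0,\infty),(0,\infty))$, with natural filtration $\{\FF_t\}$. For $a,b,\sigma,\lambda_0>0$ and $k\in(\frac12,1)$, let $\PP_k$ be the law of the strictly positive, non-explosive solution of
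\[
d\lambda_t=(a-b\lambda_t)\,dt+\sigma\lambda_t^k\,dW^0_t .
\]
Its generator is $\LL_k=\frac{\sigma^2}{2}x^{2k}\partial_x^2+(a-bx)\partial_x$. Its invariant law $\pi_k$ has density
\[
p_k(x)\propto x^{-2k}\exp\Big\{-\frac{2}{\sigma^2}\Big(\frac{ax^{1-2k}}{2k-1}+\frac{bx^{2-2k}}{2-2k}\Big)\Big\},
\]
and its Dirichlet form is $\DD_k(f)=\frac{\sigma^2}{2}\int x^{2k}f'^2\,d\pi_k$.
\end{definition}

\begin{definition}
A \emph{kernel} is a progressively measurable process $q$ such that $\int_0^tq_s^2ds$ is bounded by a constant for each $t$. The measure $\PP_{k,q}$ has density $\exp\{\int_0^tq\,dW^0-\frac12\int_0^tq^2ds\}$ with respect to $\PP_k$ on each $\FF_t$. Thus, with $W$ a $\PP_{k,q}$-Brownian motion,
\[
d\lambda_t=(a-b\lambda_t+\sigma\lambda_t^kq_t)\,dt+\sigma\lambda_t^k\,dW_t .
\]
\end{definition}

All the measures $\PP_{k,q}$ have elasticity $k$. Ning and Shimizu \cite{NS} build on this invariance. They change the measure so that a power of $\lambda$ becomes a Cox--Ingersoll--Ross (CIR) process, estimate $k$ there at rate $\sqrt T$, and return to $\PP_k$ by the invariance of stable convergence \cite{MZ}. Their scheme has $T\to\infty$ and $n\Delta^2\to0$, whereas the invariance theorem concerns a fixed $T$. The transfer does in fact fail: under $\PP_k$ their estimator converges to a number below $\frac12$ (Appendix~\ref{app}).

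Their approach nevertheless raises a natural question. \emph{How accurate can an estimator of the elasticity be on a growing horizon, if its accuracy has to survive a change of measure?} In financial terms, the market price of risk $q$ is unknown and unmodelled. We answer this question, with sharp constants for two classes of kernels. The closest earlier work falls into two groups.

\medskip\noindent(i) \textbf{Regarding the rate $\sqrt n$.} For regular ergodic diffusions with a parametric drift, the optimal rate for diffusion parameters is $\sqrt n$ \cite{Kessler,Gobet}. The rate is the same on a fixed interval \cite{GJ}, where the drift may even be an unknown adapted process \cite{MZ,UY}. For the CKLS model, \cite{MRD} recover $k$ from local quadratic variation. In a small-noise problem with fixed horizon, \cite{NS2} justify a CKLS--CIR change of measure by closeness in total variation. So a long horizon and an unknown adapted drift are each compatible with the rate $\sqrt n$. We prove that together they are not.

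\medskip\noindent(ii) \textbf{Regarding the drift as a nuisance.} The bias that a drift causes in realized variance is studied in \cite{LS}. The effect of an unknown mean on variance estimation is studied in \cite{WBCL} for regression, and in \cite{Matias,Kotekal} for Gaussian mixtures, where logarithmic rates appear. In the last three papers the mean is fixed before the noise is drawn. The analogue here is a bounded kernel that is constant on each sampling interval, which alters the variance of a normalized increment by $O(\Delta)$. A general kernel reacts to the noise inside the interval and acts at order $\sD$. Girsanov neighbourhoods are a standard description of model uncertainty \cite{AHS}, but we know of no minimax theory for a volatility parameter over them on a growing horizon.

\section{Assumptions, Main Results and Plan of the Proofs}
\subsection{Standing Assumptions}
\begin{assumption}[Model]\label{a1}
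The constants $a,b,\sigma,\lambda_0$ are known. The elasticity lies in a nondegenerate compact interval $\Theta\subset(\frac12,1)$.
\end{assumption}
\begin{assumption}[Sampling]\label{a2}
We observe $x_i=\lambda_{t_i}$ at $t_i=i\Delta$, $0\le i\le n$. As $n\to\infty$, $T=n\Delta\to\infty$, and $\Delta$ is eventually smaller than some negative power of $n$.
\end{assumption}
Both assumptions hold throughout. The second includes every scheme with $T\to\infty$ and $n\Delta^2\to0$. An estimator is a Borel function of $(x_0,\dots,x_n)$. We consider the classes
\[
\mathcal B(K)=\{q:\ |q_t|\le K\text{ for all }t\},\qquad
\mathcal E_T(K)=\Big\{q:\ \int_0^Tq_t^2\,dt\le K^2T\Big\}.
\]
A kernel in the second class has relative entropy at most $K^2/2$ per unit of time on $[0,T]$. Put
\[
\ell=\log\log T,\qquad \rho_n=\frac{\sD}{\ell\sqrt{2\log T}},\qquad \gamma(k)=\min\{2k-1,\,2-2k\}.
\]

\subsection{Main Result: Construction of the Estimator}
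\noindent\textbf{First Step: Choice of an extreme level.} For $j\in\mathbb Z$, let $C_j=\{x:j-\frac12\le\log x<j+\frac12\}$ and $N_j=\#\{1\le i\le n:x_{i-1}\in C_j\}$. Among the indices with
\[
N_j\ge N_*:=nT^{-1/\ell},
\]
let $\hat\jmath$ be one of largest absolute value (the positive one in a tie).

\medskip\noindent\textbf{Second Step: An extreme quantile at that level.} Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Set
\[
z=\sqrt{2(1-2/\ell)\log T},\qquad \alpha=2\bar\Phi(z),\qquad
\kappa_i=\frac{1}{\log x_{i-1}}\log\frac{|x_i-x_{i-1}|}{\sigma z\sD}.
\]
Each $\kappa_i$ is the pointwise estimator of \cite{MRD}, which is the initial estimator in \cite{NS}, with the increment of quadratic variation replaced by $(x_i-x_{i-1})^2/z^2$. Among the $\kappa_i$ with $x_{i-1}\in C_{\hat\jmath}$, let $\hat k_n$ be the $\lceil\alpha N_{\hat\jmath}\rceil$-th largest if $\hat\jmath>0$, and the $\lceil\alpha N_{\hat\jmath}\rceil$-th smallest if $\hat\jmath<0$. Whenever this is undefined, put $\hat k_n=\frac34$.

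\subsection{Main Result: Optimal Accuracy under a Change of Measure}
\begin{theorem}[Bounded kernels]\label{t1}
Let $K>0$.
\begin{enumerate}[(i)]
\item If $c>1$, then
\[
\sup_{k\in\Theta}\ \sup_{q\in\mathcal B(K)}\PP_{k,q}\big(|\hat k_n-k|>cK\gamma(k)\rho_n\big)\to0 .
\]
\item Let $c<1$, and let $\tilde k_n$ be any sequence of estimators. For Lebesgue-almost every $k\in\Theta$ there is a kernel $q\in\mathcal B(K)$, not depending on $n$, such that
\[
\limsup_{n\to\infty}\PP_{k,q}\big(|\tilde k_n-k|>cK\gamma(k)\rho_n\big)\ge\tfrac12 .
\]
\end{enumerate}
\end{theorem}
The proof of (ii) works along any subsequence, so it also gives the usual minimax lower bound. For the second class, define the ground state energy
\begin{equation}\label{ground}
\GG(k,h)=\inf\Big\{\DD_k(f)+h^2\!\int f^2\log^2x\,d\pi_k:\ f\in C_c^\infty(0,\infty),\ \pi_k(f^2)=1\Big\}.
\end{equation}
By Lemma~\ref{lG}, the equation $\GG(k,h)=K^2/2$ has a unique solution $h=h_K(k)>0$.

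\begin{theorem}[Kernels of bounded mean square]\label{t2}
Let $K>0$.
\begin{enumerate}[(i)]
\item If $c>1$, the estimator $\check k_n$ of \eqref{qmle}, with $M$ fixed and large enough, satisfies
\[
\sup_{k\in\Theta}\ \sup_{q\in\mathcal E_T(K)}\PP_{k,q}\big(|\check k_n-k|>c\,h_K(k)\sD\big)\to0 .
\]
\item If $c<1$, then for every nondegenerate interval $I\subset\Theta$,
\[
\liminf_{n\to\infty}\ \inf_{\tilde k_n}\ \sup_{k\in I}\ \sup_{q\in\mathcal E_T(K)}\PP_{k,q}\big(|\tilde k_n-k|>c\,h_K(k)\sD\big)\ge\tfrac12 .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Rates that survive every change of measure]\label{t3}
Let $r_n>0$. There are estimators $\tilde k_n$ such that $r_n(\tilde k_n-k)$ is tight under $\PP_{k,q}$ for every $k\in\Theta$ and every kernel $q$ if and only if $r_n^2\Delta$ is bounded. For $r_n=\sqrt T$, the condition is $n\Delta^2=O(1)$.
\end{theorem}

\noindent\textit{Outline of the argument.} A kernel bounded by $K$ moves a normalized increment by at most about $K\sD$, however large that increment is. Changing $k$ by $\varepsilon$ moves an increment of size $z$ at level $x$ by about $\varepsilon z|\log x|$. Enough data are available up to $z\approx\sqrt{2\log T}$ and $|\log x|\approx\ell/\gamma(k)$. Equating the two displacements gives $\varepsilon=K\gamma(k)\rho_n$. The useful levels are the lowest ones if $k<\frac34$ and the highest ones if $k>\frac34$.

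Sections~\ref{s3} and~\ref{s4} prove this upper bound. Section~\ref{s5} constructs kernels that disguise one elasticity as another. Section~\ref{s6} joins them into a single kernel, which gives Theorems~\ref{t1}(ii) and~\ref{t3}. Section~\ref{s7} proves Theorem~\ref{t2}.

\begin{remark}[Scope]
The constants are asymptotic, and we make no finite-sample claim for $\hat k_n$. The least favourable kernels are built from the sequence of sampling grids. The endpoint $k=\frac12$ is not covered.
\end{remark}

\section{The CKLS Process under a Bounded Kernel}\label{s3}
From now on $n$ is large, and estimates are uniform for elasticities in a compact neighbourhood of $\Theta$ inside $(\frac12,1)$. Constants $C,c_1>0$ may change from line to line. We write $\tO(\varepsilon)$ for a quantity bounded in absolute value by $C(\log n)^C\varepsilon$ with $C$ deterministic. By Assumption~\ref{a2}, $\tO(\Delta^r)\to0$ for every $r>0$.

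\subsection{The Range of the Process}
\begin{lemma}\label{lrange}
There is $\theta>0$ such that, for every $K$, the function $V(x)=\exp\{\theta(x^{1-2k}+x^{2-2k})\}$ satisfies
\begin{equation}\label{lyap}
\LL_kV+K\sigma x^k|V'|\le\big(C-c_1(x^{-2k}+x^{2-2k})\big)V .
\end{equation}
Uniformly over $q\in\mathcal B(K)$, we have $\sup_t\EE_{k,q}V(\lambda_t)\le C$, and with probability tending to one $\lambda$ stays during $[0,T]$ in
\[
J_n(k)=\{x:\ |\log x|\le\ell/\gamma(k)+C_0\},
\]
where $C_0$ is a constant.
\end{lemma}
\begin{proof}
With $v=x^{1-2k}+x^{2-2k}$, the left side of \eqref{lyap} divided by $V$ is
\[
\theta(a-bx)v'+\theta\big(\tfrac{\sigma^2}{2}x^{2k}v''+K\sigma x^k|v'|\big)+\tfrac{\theta^2\sigma^2}{2}x^{2k}v'^2 .
\]
The first term is asymptotic to $-\theta a(2k-1)x^{-2k}$ at $0$ and to $-\theta b(2-2k)x^{2-2k}$ at $\infty$. The second is of lower order at both ends. The third is at most $C\theta^2(x^{-2k}+x^{2-2k})$. This proves \eqref{lyap} for small $\theta$.

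The right side of \eqref{lyap} is at most $C-V$. It\^o's formula and localization give $\sup_t\EE V(\lambda_t)\le C$ and $\PP(\sup_{t\le T}V(\lambda_t)\ge T^2)\le(V(\lambda_0)+CT)/T^2$. Finally, $V(x)<T^2$ implies $\gamma(k)|\log x|\le\ell+\log(2/\theta)$.
\end{proof}

\subsection{Expansion over One Sampling Interval}
Put
\[
F_k(x)=\frac{x^{1-k}}{\sigma(1-k)},\qquad
\mu_k(x)=\frac a\sigma x^{-k}-\frac b\sigma x^{1-k}-\frac{k\sigma}{2}x^{k-1},\qquad
R_i(k)=\frac{x_i-x_{i-1}}{\sigma x_{i-1}^k\sD}.
\]
The state-space map of \cite{NS} is a multiple of $F_k^2$. Under $\PP_{k,q}$,
\begin{equation}\label{lamp}
dF_k(\lambda_t)=(\mu_k(\lambda_t)+q_t)\,dt+dW_t .
\end{equation}
On the $i$-th step we write $t=t_{i-1}+s\Delta$ and $B_s=(W_t-W_{t_{i-1}})/\sD$ for $s\in[0,1]$. This Brownian motion is independent of $\FF_{t_{i-1}}$. The event $\Omega_i=\{\sup_s|B_s|\le\log n\}$ has probability at least $1-n^{-4}$.

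\begin{lemma}\label{lstep}
Suppose that $q=\tO(1)$ and that $x=x_{i-1}$ satisfies $|\log x|\le C\ell$. On $\Omega_i$ we have $\lambda_t/x=1+\tO(\sD)$ throughout the step, and
\begin{equation}\label{exp}
R_i(k)=B_1+\sD\Big(\bar q+\mu_k(x)+\frac{k\sigma}{2}x^{k-1}B_1^2\Big)+\tO(\Delta),
\end{equation}
where $\bar q$ is the average of $q$ over the step.
\end{lemma}
\begin{proof}
On $[x/2,2x]$, powers of the state with bounded exponent are $\tO(1)$. Until $\lambda$ leaves this interval, \eqref{lamp} gives $F_k(\lambda_t)-F_k(x)=\tO(\sD)$, hence $\lambda_t/x=1+\tO(\sD)$. So $\lambda$ does not leave the interval, and
\[
F_k(x_i)-F_k(x)=\sD B_1+\Delta(\mu_k(x)+\bar q)+\tO(\Delta^{3/2}).
\]
Now apply Taylor's formula to $F_k^{-1}$, whose first two derivatives at $F_k(x)$ are $\sigma x^k$ and $k\sigma^2x^{2k-1}$.
\end{proof}

\subsection{Time Spent at Extreme Levels}
No bounded kernel can keep the process away from the informative levels.

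\begin{lemma}\label{locc}
$\gamma(k)|\hat\jmath|/\ell\to1$ in probability, uniformly over $k$ and $q\in\mathcal B(K)$.
\end{lemma}
\begin{proof}
The upper bound follows from Lemma~\ref{lrange}. For the lower bound, let $y_t=\log\lambda_t$ if $k\ge\frac34$, and $y_t=-\log\lambda_t$ otherwise. Then
\[
dy_t=\tfrac12s_t^2r_t\,dt\pm s_t\,dW_t,\qquad s_t=\sigma\lambda_t^{k-1},\qquad |r_t|\le C(1+\lambda_t^{1-2k}+\lambda_t^{2-2k}).
\]
Fix $\eta\in(0,1)$ and $y_*>0$, and put $U=(1-\eta)\ell/\gamma(k)$. While $y_t\in[-y_*,U+1]$, we have $|r_t|\le D:=C(\log T)^{1-\eta}$. Here and below the constants may depend on $y_*$.

Define $H$ by $H(-y_*)=0$ and the following continuous derivative: $H'(y)=e^{2D(y+y_*)}-1$ on $[-y_*,U]$, $H'$ is affine on $[U,U+1]$, and $H'=0$ elsewhere. On $[-y_*,U]$ we have $H''+r_tH'\ge D$. So the drift of $H(y_t)$ is nonnegative there, and it is at least $c_1$ on $[-y_*,y_*]$. Moreover, $|H|$, $|s_tH'(y_t)|$ and the absolute value of this drift are all bounded by
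\[
A=\exp\{C\ell(\log T)^{1-\eta}\}=T^{o(1/\ell)} .
\]
It\^o's formula therefore gives
\[
c_1\operatorname{Leb}\{t\le T:|y_t|\le y_*\}-A\operatorname{Leb}\{t\le T:U\le y_t\le U+1\}\le2A+O_p(A\sqrt T)=o_p(T).
\]
By Lemma~\ref{lrange} and Markov's inequality, the first set has measure at least $T/2$ with probability as close to one as we wish, if $y_*$ is large. The second set then has measure at least $c_1T/(4A)$, outside an event of vanishing probability.

By Lemmas~\ref{lrange} and~\ref{lstep}, with probability tending to one every step that meets the second set starts with $y\in[U-1,U+2]$. This range meets at most four cells $C_j$. One of them has $N_j\ge c_1n/(16A)\ge N_*$, and so $|\hat\jmath|\ge U-2$.
\end{proof}

\subsection{Ergodic Averages}
\begin{lemma}\label{llln}
Fix $k$. Let $f>0$ be smooth, constant near $0$ and near $\infty$, with $\pi_k(f^2)=1$, and put $G=\sigma x^kf'/f$. Suppose that $|q_t-G(\lambda_t)|\le\Delta^{1/4}$ on $[0,T]$. If $\varphi$ is continuous and $|\varphi(x)|\le C(x^C+x^{-C})$, then $n^{-1}\sum_{i=1}^n\varphi(x_{i-1})\to\pi_k(f^2\varphi)$ in $\PP_{k,q}$-probability.
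\end{lemma}
\begin{proof}
The random measures $\hat\pi_T=T^{-1}\int_0^T\delta_{\lambda_t}dt$ are tight by Lemma~\ref{lrange}. Let $\LL^G=\LL_k+\sigma x^kG\partial_x$. It\^o's formula gives $\hat\pi_T(\LL^Gu)\to0$ in probability for all $u\in C_c^\infty(0,\infty)$. Every limit in law therefore solves the adjoint ordinary differential equation almost surely. So it has a density $(\beta_1+\beta_2S)f^2p_k$, where $S'=1/(x^{2k}f^2p_k)$. As $S$ is unbounded above and below, $\beta_2=0$. Thus $\hat\pi_T\to f^2\pi_k$ weakly in probability.

By Lemmas~\ref{lrange} and~\ref{lstep}, the empirical measure of the $x_{i-1}$ has the same limit. The bound on $\EE V(\lambda_t)$ gives the uniform integrability needed for $\varphi$.
\end{proof}

\section{Accuracy of the Quantile Estimator}\label{s4}
\begin{proof}[Proof of Theorem~\ref{t1}(i)]
Choose $\eta,\beta>0$ with $c(1-\eta)K>K+2\beta$, and put $y_\pm=z\pm(K+2\beta)\sD$. Note that $\alpha\asymp T^{-1+2/\ell}/z$.

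\medskip\noindent\textit{Step 1 (Conditional tail probabilities).} Suppose $x=x_{i-1}\in C_j$ with $|j|\le2\ell/\gamma(k)$. For $y\in\{y_+,y_-\}$, put
\[
d=\sD\big(\mu_k(x)+\tfrac{k\sigma}{2}x^{k-1}y^2\big)=\tO(\sD).
\]
On $\Omega_i$, \eqref{exp} gives
\[
|B_1+d|>y+K\sD+\tO(\Delta)\ \Longrightarrow\ |R_i(k)|>y\ \Longrightarrow\ |B_1+d|>y-K\sD-\tO(\Delta).
\]
Indeed, either $|B_1|=y+\tO(\sD)$, in which case $B_1^2$ may be replaced by $y^2$ in \eqref{exp}, or all three inequalities are decided by the sign of $|B_1|-y$.

The shift $d$ cancels to first order between the two tails. For $|y'-z|\le1$,
\[
\PP(|B_1+d|>y')=\bar\Phi(y'-d)+\bar\Phi(y'+d)=2\bar\Phi(y')(1+\tO(\Delta)).
\]
Let $P_i^\pm=\PP_{k,q}(|R_i(k)|>y_\pm\mid\FF_{t_{i-1}})$. Since $\phi(z)/\bar\Phi(z)\sim z$ and $n^{-4}=o(\alpha z\sD)$, we obtain
\begin{equation}\label{tails}
P_i^+\le\alpha(1-\beta z\sD),\qquad \alpha(1+\beta z\sD)\le P_i^-\le2\alpha .
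\end{equation}

\noindent\textit{Step 2 (Concentration).} Fix such a $j$ and a sign, and consider the martingale
\[
M_l=\sum_{i\le l}\one\{x_{i-1}\in C_j\}\big(\one\{|R_i(k)|>y_\pm\}-P_i^\pm\big).
\]
Its predictable variation is at most $2\alpha$ times the number of visits to $C_j$. Split according to $N_j\in[2^rN_*,2^{r+1}N_*)$, stop before the number of visits exceeds $2^{r+1}N_*$, and apply Doob's inequality. This yields
\[
\PP_{k,q}\big(N_j\ge N_*,\ |M_n|\ge\alpha\beta z\sD N_j\big)\le\sum_{r\ge0}\frac{2\alpha\,2^{r+1}N_*}{(\alpha\beta z\sD\,2^rN_*)^2}=\frac{8}{\alpha\beta^2z^2\Delta N_*}=O(T^{-1/\ell}).
\]
There are $O(\ell)$ cells, and $\ell T^{-1/\ell}\to0$. By \eqref{tails} and Lemma~\ref{locc}, the following therefore holds with probability tending to one, uniformly. We have $1-\eta\le\gamma(k)|\hat\jmath|/\ell\le2$. Among the steps starting in $C_{\hat\jmath}$, fewer than $\alpha N_{\hat\jmath}$ have $|R_i(k)|>y_+$, and more than $\alpha N_{\hat\jmath}$ have $|R_i(k)|>y_-$.

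\medskip\noindent\textit{Step 3 (Conclusion).} Let $\varepsilon=cK\gamma(k)\rho_n$ and $\varsigma=\operatorname{sgn}\hat\jmath$. For $x\in C_{\hat\jmath}$,
\[
z\varepsilon|\log x|\ge(1-o(1))\,c(1-\eta)K\sD,
\]
so $ze^{\varepsilon|\log x|}\ge y_+$ and $ze^{-\varepsilon|\log x|}\le y_-$. On the steps in question,
\[
|R_i(k)|=z\exp\{\varsigma(\kappa_i-k)|\log x_{i-1}|\}.
\]
Hence fewer than $\alpha N_{\hat\jmath}$ of the numbers $\varsigma(\kappa_i-k)$ exceed $\varepsilon$, and more than $\alpha N_{\hat\jmath}$ exceed $-\varepsilon$. The $\lceil\alpha N_{\hat\jmath}\rceil$-th largest of them is $\varsigma(\hat k_n-k)$, so $|\hat k_n-k|\le\varepsilon$.
\end{proof}

\section{Disguising the Elasticity by a Change of Measure}\label{s5}
\subsection{Steering a Brownian Motion to a Prescribed Law}
Fix $\eta\in(0,1)$ and $\nu\in\{1,2\}$. For $s\in(0,1]$, put
\[
g(s)=\frac{(s^\nu-\eta^\nu)_+}{1-\eta^\nu},\qquad \bar g(s)=\frac{g(s)}{s}\in[0,1].
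\]
Following an idea familiar from Nelson \cite{Nelson}, we prescribe the marginal laws of a process and read its drift off the forward equation. The choice $\nu=1$ will make the supremum of the drift small. The choice $\nu=2$ approximates F\"ollmer's minimal-entropy drift \cite{Follmer}.

\begin{lemma}\label{lsteer}
Let $\psi\in C_c^\infty(\mathbb R)$ with $|\psi'|\le\frac12$. With $\psi$ and its derivatives evaluated at $w=y/s$, put
\begin{equation}\label{v}
v(s,y)=\frac{1}{1+\bar g\psi'}\Big[-g'\psi+\frac{\bar g}{2s}\psi''-\bar g^2\psi\psi'-\frac{\bar g^2}{2}(w+\bar g\psi)\psi'^2\Big].
\end{equation}
The solution of $dZ_s=v(s,Z_s)\,ds+dB_s$, $Z_0=0$, satisfies $\PP(Z_1\le y)=\Phi(y+\psi(y))$.
\end{lemma}
\begin{proof}
Let $u(s,y)=y+g(s)\psi(y/s)$. Since $u_y=1+\bar g\psi'\ge\frac12$, the function $P(s,y)=\Phi(u/\sqrt s)$ is a distribution function in $y$. Differentiation gives
\[
\frac{\frac12P_{yy}-P_s}{P_y}=\frac1{u_y}\Big[\frac12u_{yy}-u_s-\frac{u}{2s}(u_y^2-1)\Big].
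\]
Insert $u_{yy}=\bar g\psi''/s$, $u_s=g'\psi-\bar gw\psi'$ and $u/s=w+\bar g\psi$. The two terms $\bar gw\psi'$ cancel, and the result is $v$. So $P_y$ solves the forward equation of $Z$.

For $s<\eta$ we have $v=0$, and $P(\eta,\cdot)$ is the distribution function of $Z_\eta=B_\eta$. For $s>\eta$ the drift is smooth with bounded derivatives and compact support. Uniqueness for the forward equation completes the proof.
\end{proof}

\subsection{Construction of the Kernel}
Fix also $G\in C_c^\infty(0,\infty)$. Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$ and supported in $[-1-\eta,1+\eta]$. Put
\[
\bar z=(1+\eta)\sqrt{2\log T},\qquad \omega(w)=w\chi(w/\bar z).
\]
Then $\omega$ is odd, $|\omega(w)|\le\min\{|w|,(1+\eta)\bar z\}$, $|\omega'|\le C$ and $|\omega''|\le C/\bar z$.

Let $|k-m|\le C\sD$. We define a kernel $q^{k,m}$, depending on $n$ and vanishing after $T$, which makes elasticity $k$ look like $m$. On a step with $x_{i-1}\notin J_n(m)$, put $q^{k,m}_t=G(\lambda_t)$. On a step with $x=x_{i-1}\in J_n(m)$, put
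\[
\zeta_k(y)=\frac{F_k(y)-F_k(x)}{\sD}-\sD\,(\mu_k+G)(x),\qquad
\psi_0(w)=\zeta_m(\zeta_k^{-1}(w))-w\quad(|w|\le2\log n).
\]
Let $v$ be given by \eqref{v} with $\psi(w)=\psi_0(w)\chi(w/\bar z)$, and set
\begin{align*}
Z_s&=\frac{F_k(\lambda_t)-F_k(x)}{\sD}-s\sD\,(\mu_k+G)(x),\\
q^{k,m}_t&=G(\lambda_t)+\big[(\mu_k+G)(x)-(\mu_k+G)(\lambda_t)\big]_*+\frac{v(s,Z_s)}{\sD}.
\end{align*}
Here $[\,\cdot\,]_*$ denotes clipping to $[-\Delta^{1/4},\Delta^{1/4}]$. The kernel is jointly Borel in $k$, $m$, time and path. For $k=m$ we have $v=0$, so $|q^{m,m}_t-G(\lambda_t)|\le\Delta^{1/4}$ on $[0,T]$.

\begin{proposition}\label{pmim}
The following statements hold uniformly for $|k-m|\le C\sD$.
\begin{enumerate}[(i)]
\item On a step that starts at $x\in J_n(m)$, with a deterministic bound on the remainder,
\begin{equation}\label{qform}
q_t^{k,m}=G(\lambda_t)-\frac{k-m}{\sD}\,(\log x)\,g'(s)\,\omega(Z_s/s)+o(1).
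\end{equation}
\item The total variation distance between the laws of $(x_0,\dots,x_n)$ under $\PP_{k,q^{k,m}}$ and under $\PP_{m,q^{m,m}}$ tends to zero.
\end{enumerate}
\end{proposition}
\begin{proof}
\textit{Step 1 (Size of the kernel).} Put $\delta=(k-m)\log x=O(\ell\sD)$. For $|w|\le2\log n$, the point $y=\zeta_k^{-1}(w)$ exists and equals $x(1+\tO(\sD))$. Hence
\[
\psi_0'(w)=y^{k-m}-1=\delta+\tO(\Delta),\qquad \psi_0''(w)=(k-m)\sigma y^{2k-m-1}\sD=\tO(\Delta).
\]
At $w_0=\zeta_k(x)=\tO(\sD)$ we have $\psi_0(w_0)=\sD(\mu_k-\mu_m)(x)=\tO(\Delta)$. So $\psi_0(w)-\delta w$ and $\psi-\delta\omega$ are $\tO(\Delta)$, together with their first two derivatives. In particular Lemma~\ref{lsteer} applies, and \eqref{v} gives
\[
v(s,y)=-\delta g'(s)\omega(y/s)+O(|\delta|/\bar z)+\tO(\Delta).
\]
Since $\ell/\bar z\to0$, this proves (i). It also shows that $q^{k,m}=\tO(1)$.

\medskip\noindent\textit{Step 2 (One transition).} By Lemma~\ref{lstep}, the clipping is inactive on $\Omega_i$. There \eqref{lamp} reads $dZ_s=v(s,Z_s)ds+dB_s$, an equation with a unique solution for each path of $B$. Also $Z_1=\zeta_k(x_i)$. Apply Lemma~\ref{lsteer} to the pairs $(k,m)$ and $(m,m)$. Up to $O(n^{-4})$ in total variation, the conditional laws of $\zeta_k(x_i)$ under the two measures in (ii) have the respective densities
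\[
\phi(w+\psi(w))(1+\psi'(w))\quad\text{and}\quad\phi(w+\psi_0(w))(1+\psi_0'(w)),\qquad |w|\le2\log n .
\]
These agree for $|w|\le\bar z$. For $|w|>\bar z$, both equal $\phi(w)(1+O(\ell\sD w^2))$. The squared Hellinger distance between the two transitions is therefore at most
\[
C\ell^2\Delta\int_{\bar z}^\infty w^4\phi(w)\,dw+Cn^{-4}\le C\ell^2\bar z^3\Delta T^{-(1+\eta)^2}+Cn^{-4}=o(1/n).
\]

\noindent\textit{Step 3 (The whole sample).} Stop both chains at their first exit from $J_n(m)$. By successive conditioning, the stopped laws have Hellinger affinity at least $(1-o(1/n))^n\to1$. Under $\PP_{m,q^{m,m}}$, the probability of an exit tends to zero by Lemma~\ref{lrange}. This proves (ii).
\end{proof}

\section{From a Sequence of Kernels to a Single Kernel}\label{s6}
In this section $G=0$ and $\nu=1$. Let $0<\varepsilon_n=o(\sD)$, and write $q^{k,n,\pm}=q^{k,k\pm\varepsilon_n}$. By \eqref{qform} and the definition of $J_n$,
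\begin{equation}\label{sup}
\sup_t|q_t^{k,n,\pm}|\le(1+o(1))\frac{(1+\eta)^2}{1-\eta}\,\frac{\varepsilon_n}{\gamma(k)\rho_n}+o(1).
\end{equation}

\subsection{Concatenation}
\begin{proposition}\label{ppaste}
Let $\tilde k_n$ be estimators and $n_0\in\mathbb N$. For almost every $k\in\Theta$ there is a kernel $q$ with
\[
\limsup_{n\to\infty}\PP_{k,q}(|\tilde k_n-k|\ge\varepsilon_n)\ge\tfrac12 .
\]
On each interval $(\tau,\tau+1]$, $\tau=0,1,\dots$, it coincides with some $q^{k,n,\pm}$ with $n\ge n_0$.
\end{proposition}
\begin{proof}
\textit{Step 1 (An initial segment of the kernel can be removed).} Fix an integer $\tau\ge0$. Let $\PP_k^{n,\pm}$ be the measure with elasticity $k$ and kernel $q^{k,n,\pm}\one_{(\tau,\infty)}$. It agrees with $\PP_k$ on $\FF_\tau$.

Under $\PP_k$, on a step where \eqref{qform} applies, $Z_s=B_s+\tO(\Delta)$ on $\Omega_i$. Also $\sup_t\EE_k\log^2\lambda_t\le C$. Hence
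\[
\EE_k\int_0^\tau(q_t^{k,n,\pm})^2dt\le C\tau\varepsilon_n^2/\Delta+o(1)\to0 .
\]
The left side is twice the relative entropy of $\PP_k^{n,\pm}$ with respect to $\PP_{k,q^{k,n,\pm}}$. Put $k'=k+2\varepsilon_n$. Pinsker's inequality and Proposition~\ref{pmim}(ii), with $m=k+\varepsilon_n$, show that the laws of the sample under $\PP_k^{n,+}$ and $\PP_{k'}^{n,-}$ are $o(1)$ apart in total variation, uniformly in $k$.

\medskip\noindent\textit{Step 2 (A weighted two-point bound).} For an $\FF_\tau$-measurable $Y\ge0$, put
\[
e_n^\pm(k,Y)=\EE_k^{n,\pm}\big[Y;\,|\tilde k_n-k|\ge\varepsilon_n\big]-\tfrac12\EE_kY .
\]
Suppose that $Y$ is a bounded Lipschitz function of finitely many values $\log\lambda_t$, $t\le\tau$. Rounding these times down to the grid turns $Y$ into a function of the sample. By Lemmas~\ref{lrange} and~\ref{lstep}, this changes $Y$ by $o(1)$ in $L^1(\PP_k)$, uniformly in $k$. The events $\{|\tilde k_n-k|\ge\varepsilon_n\}$ and $\{|\tilde k_n-k'|\ge\varepsilon_n\}$ cover the sample space. Step~1 therefore gives, uniformly in $k$,
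\begin{equation}\label{two}
e_n^+(k,Y)+e_n^-(k+2\varepsilon_n,Y)\ge-o(1).
\end{equation}

\noindent\textit{Step 3 (Almost every $k$).} For $\beta>0$ and $n_1\in\mathbb N$, consider the Borel set
\[
S=\{k\in\Theta:\ e_n^+(k,Y)\le-\beta\text{ and }e_n^-(k,Y)\le-\beta\text{ for all }n\ge n_1\}.
\]
If $S$ had positive Lebesgue measure, then $S-S$ would contain a neighbourhood of $0$, by Steinhaus' theorem. It would contain $2\varepsilon_n$ for all large $n$, contradicting \eqref{two}. So, for almost every $k$,
\begin{equation}\label{ae}
\limsup_{n\to\infty}\ \max_\pm e_n^\pm(k,Y)\ge0 .
\end{equation}
For each $\tau$, a countable family of such $Y$ is dense among the nonnegative elements of $L^1(\FF_\tau,\PP_k)$, for every $k$ at once. Moreover, $e_n^\pm(k,\cdot)$ is $\frac32$-Lipschitz on that space. So, outside one null set of $k$, \eqref{ae} holds for every $\tau$ and every nonnegative $Y\in L^1(\FF_\tau,\PP_k)$.

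\medskip\noindent\textit{Step 4 (Induction).} Fix such a $k$ and let $\tau_1=0$. Suppose $q$ has been defined on $[0,\tau_j]$, and let $Y$ be its Girsanov density at time $\tau_j$. By \eqref{ae} with $\tau=\tau_j$, there are $n_j>n_{j-1}$ and a sign with $e_{n_j}^\pm(k,Y)\ge-1/j$. Choose an integer $\tau_{j+1}$ larger than $\tau_j$ and than the horizon of the $n_j$-th sample, and put $q=q^{k,n_j,\pm}$ on $(\tau_j,\tau_{j+1}]$. Girsanov densities over consecutive intervals multiply, and $\EE_kY=1$. Thus $\PP_{k,q}(|\tilde k_{n_j}-k|\ge\varepsilon_{n_j})\ge\frac12-\frac1j$ for every $j$.
\end{proof}

\subsection{Proofs of Theorem~\ref{t1}(ii) and Theorem~\ref{t3}}
\begin{proof}[Proof of Theorem~\ref{t1}(ii)]
Take $\max\{c,0\}<c'<1$, and $\eta$ with $c'(1+\eta)^2<1-\eta$. Cover $\Theta$ by finitely many subintervals $I$ on which $c\max_I\gamma<c'\min_I\gamma$. For each $I$, put $\varepsilon_n=c'K\rho_n\min_I\gamma=o(\sD)$. By \eqref{sup}, $q^{k,n,\pm}\in\mathcal B(K)$ for all $k\in I$ and all large $n$. Now apply Proposition~\ref{ppaste}.
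\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
\textit{Necessity.} Suppose $r_n\sD\to\infty$ along a subsequence. Apply Proposition~\ref{ppaste} along it with $\varepsilon_n=(\sD/r_n)^{1/2}$. Then $\varepsilon_n=o(\sD)$ and $r_n\varepsilon_n\to\infty$, so tightness fails under some $\PP_{k,q}$.

\textit{Sufficiency.} This is the classical fixed-horizon argument \cite{GJ,MZ}. Let $\tilde k_n$ be the zero in $[0,1]$, when it exists, of the decreasing function
\[
\Psi_0(\kappa)=\Delta\sum_{t_i\le1}(\log x_{i-1})\big(R_i(\kappa)^2-1\big).
\]
Under $\PP_k$, \eqref{exp} and localization give $\Psi_0(k)=O_p(\sD)$. For $\kappa\in[0,1]$,
\[
-\Psi_0'(\kappa)\ge2\min_{t\le1}e^{-2|\log\lambda_t|}\cdot\Delta\sum_{t_i\le1}(\log x_{i-1})^2R_i(k)^2,
\]
and the last factor converges in probability to $\int_0^1\log^2\lambda_t\,dt>0$. So $(\tilde k_n-k)/\sD$ is tight under $\PP_k$. It is $\FF_1$-measurable, so it remains tight under every $\PP_{k,q}$.
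\end{proof}

\section{Kernels of Bounded Mean Square}\label{s7}
A kernel in $\mathcal E_T(K)$ can spend its budget in two ways. It can distort the increments, or it can hold the process near $x=1$, where the volatility does not depend on $k$. The energy \eqref{ground} is the best compromise. Its first term is the Donsker--Varadhan cost \cite{DV} of the occupation law $f^2\pi_k$.

\subsection{The Ground State Energy}
Fix a smooth $\chi_0:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $M\ge1$, put $\chi_M(x)=\chi_0(M^{-1}\log x)$ and $L_M(x)=\chi_M(x)\log x$. Let $\GG_M$ be defined as in \eqref{ground}, with $L_M$ in place of $\log$.

\begin{lemma}\label{lG}
The function $\GG$ is continuous on $\Theta\times[0,\infty)$, and it increases strictly in $h$ from $0$ to $\infty$. In particular, $h_K$ is well defined and continuous. Moreover, $\GG_M\to\GG$ uniformly on compact sets as $M\to\infty$.
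\end{lemma}
\begin{proof}
Taking $f\propto\chi_M$ and letting $M\to\infty$ gives $\GG(k,h)\le h^2\pi_k(\log^2x)$. Integration by parts gives $\int(-\LL_kV/V)f^2d\pi_k\le\DD_k(f)$ for $f\in C_c^\infty$. By \eqref{lyap}, if $\pi_k(f^2)=1$, then
\[
\int(x^{-2k}+x^{2-2k})f^2\,d\pi_k\le C(1+\DD_k(f)).
\]
The weight on the left dominates, up to a constant, both $M^2x^{2k}\chi_M'^2$ and $M(1-\chi_M^2)$. So $\DD_k(f)\le C$ implies
\[
\DD_k(\chi_Mf)\le\DD_k(f)+C/M,\qquad \pi_k(\chi_M^2f^2)\ge1-C/M .
\]
Let $\GG^M$ be the infimum \eqref{ground} over functions supported in $\{|\log x|\le2M\}$. Applying these bounds to near-minimizers for $\GG_M$, we get
\[
\GG_M\le\GG\le\GG^M\le\GG_M+C/M
\]
on compact sets, for large $M$. Each $\GG^M$ is continuous, because $p_k$ and $x^{2k}$ are positive and jointly continuous on its compact domain. This proves the continuity and the convergence.

Suppose $\GG(k,\cdot)$ were bounded. As $h\to\infty$, near-minimizers would be bounded in $H^1(\frac12,2)$, hence uniformly bounded near $1$, while $f^2\pi_k\to\delta_1$. This is impossible. So $\GG$ is a nondecreasing, concave and unbounded function of $h^2$, and is therefore strictly increasing.
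\end{proof}

\begin{remark}[Size of the constant]
The test function $\chi_0(\sqrt h\log x)$ gives $\GG(k,h)\le Ch$ for $h\ge1$. So $h_K(k)\ge c_1K^2$ for large $K$, whereas the constant in Theorem~\ref{t1} is linear in $K$.
\end{remark}

\subsection{The Lower Bound}
\begin{proof}[Proof of Theorem~\ref{t2}(ii)]
Fix $m$ in the interior of $I$, and $h>0$ with $c\,h_K(m)<h<h_K(m)$. Take $f_0$ whose energy in \eqref{ground}, at $(m,h)$, is below $K^2/2$. Let $f$ be the normalization of $(f_0^2+\beta)^{1/2}$ in $L^2(\pi_m)$. Put
\[
G=\sigma x^mf'/f\in C_c^\infty(0,\infty),\qquad \varphi=G^2+2h^2\log^2x .
\]
Then $\pi_m(f^2\varphi)$ is twice the energy of $f$. So, for small $\beta$ and $\eta$,
\begin{equation}\label{budget}
(1-\eta)^{-2}\pi_m(f^2\varphi)<K^2 .
\end{equation}
Use the construction of Section~\ref{s5} with this $G$ and $\eta$, with $\nu=2$, and with $k=m\pm h\sD$. Write $q=q^{k,m}$.

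On a step that starts at $x\in J_n(m)$, we have $Z_s=B_s+\tO(\sD)$ on $\Omega_i$. There \eqref{qform} becomes
\[
q_t=G(x)\mp h(\log x)\,g'(s)\,\omega(B_s/s)+o(1).
\]
The variable $g'(s)\omega(B_s/s)$ is centred and bounded in absolute value by $2|B_s|/(1-\eta^2)$. Since $\int_0^14s\,ds=2$, the averages $e_i=\Delta^{-1}\int_{t_{i-1}}^{t_i}q_t^2dt$ satisfy
\[
\EE_{k,q}[e_i\mid\FF_{t_{i-1}}]\le(1-\eta)^{-2}\varphi(x_{i-1})+o(1).
\]
Since $e_i=\tO(1)$, we also have $n^{-1}\sum_i(e_i-\EE_{k,q}[e_i\mid\FF_{t_{i-1}}])\to0$ in $L^2$.

Under $\PP_{m,q^{m,m}}$, the sample stays in $J_n(m)$ with probability tending to one, and $n^{-1}\sum_i\varphi(x_{i-1})\to\pi_m(f^2\varphi)$ in probability (Lemmas~\ref{lrange} and~\ref{llln}). By Proposition~\ref{pmim}(ii), both statements also hold under $\PP_{k,q}$. Hence \eqref{budget} gives $\PP_{k,q}(\int_0^Tq_t^2dt<K^2T)\to1$.

Switch $q$ off when $\int_0^tq^2$ reaches $K^2T$. The new kernel lies in $\mathcal E_T(K)$, and the law changes by $o(1)$ in total variation. We now have two admissible models whose elasticities differ by $2h\sD$ and whose sample laws are $o(1)$ apart. Under one of them, any estimator errs by at least $h\sD$ with probability at least $\frac12-o(1)$. Finally, $c\,h_K(m\pm h\sD)<h$ for large $n$, by continuity.
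\end{proof}

\subsection{The Upper Bound}
Let $Q_M(r)$ be $M(1-e^{-r^2/M})$ minus its mean under the standard normal law. Define the truncated quasi-likelihood estimator
\begin{equation}\label{qmle}
\Psi(\kappa)=\sum_{i=1}^nL_M(x_{i-1})\,Q_M(R_i(\kappa)),\qquad \check k_n=\sup\{\kappa\in[0,1]:\Psi(\kappa)\ge0\},
\end{equation}
with $\sup\emptyset=0$. The function $\Psi$ is nonincreasing. As $M\to\infty$, both $\mathsf m_M=\EE[B_1Q_M'(B_1)]$ and $\mathsf v_M=\EE[Q_M(B_1)^2]$ tend to $2$.

\begin{proof}[Proof of Theorem~\ref{t2}(i)]
Put $h=c\,h_K(k)$ and $h_1=\sqrt c\,h_K(k)$. By Lemma~\ref{lG}, there is $\Lambda>K^2/2$ such that, for all large $M$ and all $k\in\Theta$,
\[
\GG_M(k,h_1)>\Lambda,\qquad h^2(\mathsf m_M-\mathsf v_M/2)\ge h_1^2 .
\]
Fix such an $M$, and put $U=h_1^2L_M^2\in C_c^\infty(0,\infty)$. We prove a Chernoff bound under $\PP_k$ and then change the measure.

\medskip\noindent\textit{Step 1 (A positive solution).} If the quadratic form of a Sturm--Liouville equation on an open interval is positive definite on compactly supported functions, then the equation has a positive solution \cite[Chapter XI, Theorem 6.2 and Corollary 6.1]{Hartman}. So there is $u>0$ on $(0,\infty)$ with
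\[
\LL_ku=(U-\Lambda)u,\qquad u(1)=1 .
\]
By Harnack's inequality and the equation, $u$, $1/u$, $u'$ and $u''$ are bounded on compact sets, uniformly in $k$.

On $\{|\log x|\ge2M\}$ we have $\LL_ku\le0$. There $u$ is concave in the natural scale, whose range is $\mathbb R$. A positive concave function on a half-line cannot decrease towards the infinite end. Hence $u\ge c_1$ everywhere.

Let $\EE_x$ refer to the CKLS process started at $x$. It\^o's formula for $e^{\Lambda t}u(\lambda_t)$ and Fatou's lemma give
\begin{equation}\label{semi}
\EE_xu(\lambda_\Delta)\le e^{-\Lambda\Delta}u(x)+\int_0^\Delta\EE_x(Uu)(\lambda_t)\,dt=e^{-\Lambda\Delta}u(x)+\Delta(Uu)(x)+O(\Delta^2).
\end{equation}
This is uniform in $x>0$, because $Uu\in C_c^2$.

\medskip\noindent\textit{Step 2 (One step of the Chernoff bound).} Let $\xi=\pm L_M(x)\,Q_M(R_1(k\pm h\sD))$. This variable is bounded, and it vanishes unless $|\log x|\le2M$. For such $x$, Lemma~\ref{lstep} gives, on $\Omega_1$,
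\begin{align*}
R_1(k\pm h\sD)&=B_1+\sD\big(\mu_k(x)+\tfrac{k\sigma}{2}x^{k-1}B_1^2\mp hB_1\log x\big)+\tO(\Delta),\\
u(\lambda_\Delta)&=u(x)+\sD\,\sigma x^ku'(x)B_1+\tO(\Delta).
\end{align*}
The complement of $\Omega_1$ is negligible. Indeed, an exit from $\{|\log x|\le2M+1\}$ before time $\Delta$ can occur only on $\Omega_1^c$. Optional stopping of the supermartingale $e^{-Ct}u(\lambda_t)$ at this exit gives $\EE_x[u(\lambda_\Delta);\Omega_1^c]\le Cn^{-4}$.

Since $Q_M$ is even and has bounded derivatives,
\[
\EE_x\xi=-h\sD\,\mathsf m_ML_M(x)\log x+o(\sD),\qquad \EE_x\xi^2=\mathsf v_ML_M(x)^2+o(1),\qquad \EE_x[\xi B_1]=o(1).
\]
Expanding the exponential and using $L_M(x)\log x\ge L_M(x)^2$, we obtain
\[
\EE_x\big[(e^{h\sD\xi}-1)u(\lambda_\Delta)\big]\le-\Delta(Uu)(x)+o(\Delta),
\]
uniformly in $x>0$. Adding \eqref{semi} and using $u\ge c_1$ gives
\[
\EE_x\big[e^{h\sD\xi}u(\lambda_\Delta)\big]\le e^{-(\Lambda-o(1))\Delta}u(x).
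\]
Iterate this $n$ times. Markov's inequality yields $\PP_k(\pm\Psi(k\pm h\sD)\ge0)\le Ce^{-(\Lambda-o(1))T}$ for each sign. As $\Psi$ is nonincreasing, a bound of the same form holds for the event $A=\{|\check k_n-k|>h\sD\}$.

\medskip\noindent\textit{Step 3 (Change of measure).} For $q\in\mathcal E_T(K)$, the logarithm of $d\PP_{k,q}/d\PP_k$ on $\FF_T$ equals $\int_0^Tq\,dW+\frac12\int_0^Tq^2dt$. By Chebyshev's inequality, it exceeds $K^2T/2+T^{2/3}$ with $\PP_{k,q}$-probability at most $K^2T^{-1/3}$. Since $\Lambda>K^2/2$,
\[
\PP_{k,q}(A)\le K^2T^{-1/3}+e^{K^2T/2+T^{2/3}}\,\PP_k(A)\to0 ,
\]
uniformly in $k$ and $q$.
\end{proof}

\appendix
\section{The CKLS--CIR Estimator under the Original Measure}\label{app}
Given an initial estimator $\bar k_n$, the estimator of \cite{NS} is
\[
k_n^{\mathrm{CIR}}=1-\frac{\sigma^2(1-\bar k_n)^2}{b}\,\frac{S_1}{S_2-S_1^2},\qquad S_r=\frac1n\sum_{i=1}^nx_{i-1}^{r(2-2\bar k_n)} .
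\]
The next result shows that the consistency theorem and the central limit theorem stated there do not hold for $k>\frac12$.

\begin{proposition}
Let $k\in(\frac12,1)$, and suppose that $\bar k_n\to k$ in $\PP_k$-probability. Then $k_n^{\mathrm{CIR}}$ converges in $\PP_k$-probability to a constant $k^*<\frac12$.
\end{proposition}
\begin{proof}
Let $\varphi(x)=x^{2-2k}$. Lemma~\ref{llln} with $f=1$, together with the mean value theorem in the exponent, gives $S_r\to\pi_k(\varphi^r)$. Since $\DD_k(\varphi)=2\sigma^2(1-k)^2\pi_k(\varphi)$, the limit is
\[
k^*=1-\frac{\DD_k(\varphi)}{2b\operatorname{Var}_{\pi_k}(\varphi)} .
\]
We bound the variance as in \cite{Cac}. The law $\pi_k$ has mean $a/b$, and the stationarity equation gives
\[
\iint_{x<u<y}(y-x)\,d\pi_k(x)\,d\pi_k(y)=\int_0^u\Big(\frac ab-x\Big)d\pi_k(x)=\frac{\sigma^2u^{2k}p_k(u)}{2b}.
\]
As $\varphi'$ is not constant, the Cauchy--Schwarz inequality is strict in
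\[
\operatorname{Var}_{\pi_k}(\varphi)=\iint_{x<y}\Big(\int_x^y\varphi'\Big)^2d\pi_k\,d\pi_k<\iint_{x<y}(y-x)\Big(\int_x^y\varphi'^2\Big)d\pi_k\,d\pi_k=\frac{\DD_k(\varphi)}{b}.
\]
Hence $k^*<\frac12$.
\end{proof}

\end{document}
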